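# Greedy bases in $L_p$ and the geometry of $m$-term spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Thresholding Greedy Algorithm for a normalized unconditional basis of the real space $L_p$, $1<p<\infty$, $p\ne2$. We prove that its $m$-th Lebesgue constant has the same order as the supremum, over $n\le m$, of the Banach–Mazur distances from spans of $n$ basis elements to $\ell_p^n$. In particular, such a basis is greedy if and only if any $n$ of its elements span a space uniformly isomorphic to $\ell_p^n$. The proof rests on a discretization theorem, with a linear number of points, for spaces built from geometrically decreasing families of disjointly supported functions. We also find the order of both quantities for every infinite subsequence of the multivariate Haar basis, and thus describe all its greedy subsequences. Finally, we show that every infinite subsequence of that basis spans a space isomorphic to $\ell_p$ or to $L_p$.

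## 1. Introduction

The subject of this paper is the relation between the efficiency of greedy approximation and the geometry of the spaces from which the approximants are taken. All spaces are real. Let $1<p<\infty$, $p':=p/(p-1)$ and $L_p:=L_p([0,1]^d)$. Consider a system $\Psi=\{\psi_k\}_{k=1}^\infty$, $\|\psi_k\|_p=1$, with a biorthogonal system $\{\psi_k^*\}\subset L_{p'}$. We write $\Psi\in U(p,K)$ if

$$\Big\|\sum_{k\in A}\lambda_k\langle f,\psi_k^*\rangle\psi_k\Big\|_p\le K\|f\|_p \tag{1.1}$$

for all $f\in L_p$, all finite $A$ and all $|\lambda_k|\le1$. These systems are the normalized unconditional bases of complemented subspaces of $L_p$. They include all normalized unconditional bases of $L_p$ and their infinite subsequences. Denote

$$X(\Psi):=\overline{\operatorname{span}}\,\Psi,\qquad X_A:=\operatorname{span}\{\psi_k:k\in A\}.$$

For $f\in X(\Psi)$ the error of best $m$-term approximation is

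$$\sigma_m(f,\Psi):=\inf_{\#A=m}\ \inf_{g\in X_A}\|f-g\|_p .$$

The Thresholding Greedy Algorithm forms the approximant $G_m(f,\Psi)$ from $m$ terms of the expansion of $f$ whose coefficients are largest in absolute value. The Lebesgue constant $\mathbf L_m(\Psi)$ is the least number such that

$$\|f-G_m(f,\Psi)\|_p\le\mathbf L_m(\Psi)\,\sigma_m(f,\Psi),\qquad f\in X(\Psi),$$

however ties are resolved. Following Konyagin and Temlyakov [KT], one calls $\Psi$ *greedy* if $\sup_m\mathbf L_m(\Psi)<\infty$.

Let $\varphi^s(n)$ and $\varphi^i(n)$ be the supremum and the infimum of $\|\sum_{k\in A}\psi_k\|_p$ over $\#A=n$. Wojtaszczyk [W] proved (see also [KaT, Theorem 4]) that

$$\mathbf L_m(\Psi)\asymp\max_{n\le m}\frac{\varphi^s(n)}{\varphi^i(n)} \tag{1.2}$$

with constants depending only on $K$. This formula, like its extensions to conditional bases (see [AAB]), involves norms of particular combinations of the $\psi_k$. We show that in $L_p$ the order of $\mathbf L_m(\Psi)$ is determined by the $X_A$ as abstract normed spaces. Let $d_{BM}(E,F):=\inf\|T\|\|T^{-1}\|$, where $T$ runs over the isomorphisms of $E$ onto $F$, and put

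$$\Delta_m(\Psi):=\sup_{1\le\#A\le m}d_{BM}\big(X_A,\ell_p^{\#A}\big).$$

Our main result is proved in Section 3.

**Theorem 1.** *Let $1<p<\infty$, $p\neq2$, and $\Psi\in U(p,K)$. Assume that $X(\Psi)$ is not isomorphic to a Hilbert space. Then for all $m$*

$$C(p,K)^{-1}\,\mathbf L_m(\Psi)\le\Delta_m(\Psi)\le C(p,K)\,\mathbf L_m(\Psi).$$

**Corollary 1.1.** *A normalized unconditional basis of $L_p$, $1<p<\infty$, $p\ne2$, is greedy if and only if there is a constant $C$ such that $d_{BM}(X_A,\ell_p^{\#A})\le C$ for every nonempty finite set $A$.*

The Rademacher system shows that Hilbert spaces must be excluded in Theorem 1. Note also that the required isomorphism need not be the coefficient map. Already for the first $m$ univariate Haar functions that map has distortion of order $(\log m)^{|1/2-1/p|}$.

The closest earlier result known to us is due to Müller [M]: any $n$ univariate Haar functions span a space uniformly isomorphic to $\ell_p^n$. Vector-valued versions are in [MS]. The univariate Haar basis is greedy [T1], and Corollary 1.1 says that Müller's theorem holds for an unconditional basis of $L_p$ exactly when that basis is greedy. No martingale structure or localization of the basis is assumed.

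The main difficulty is to place $X_A$, as a well complemented subspace, in an $\ell_p^M$ with $M$ proportional to $\#A$. For this purpose we prove a discretization theorem in Section 2. Throughout,

$$r:=\lceil\max(p,p')\rceil,\qquad\beta:=4^{-2r-4}.$$

**Definition 1.1.** *Let $N,K\ge1$. A subspace $Y=Y_0\oplus\dots\oplus Y_T$ of $L_p(\mu)$ or of $L_{p'}(\mu)$ is called $(N,K)$-graded if each $Y_t$ is spanned by at most $\beta^tN$ functions with pairwise disjoint supports, and*

$$\Big\|\sum_{j\ge t}f_j\Big\|\le K\Big\|\sum_{j\ge0}f_j\Big\|\qquad\text{for all }f_j\in Y_j,\quad 0\le t\le T.$$

**Theorem 2.** *Let $1<p<\infty$, $0<\epsilon<1$, and let $\mu$ be a finite positive measure on a finite set. Let $Y\subset L_p(\mu)$ and $Z\subset L_{p'}(\mu)$ be $(N,K)$-graded. Then there is a positive measure $\nu$, carried by at most $C(p,K,\epsilon)N$ points of the support of $\mu$, such that for all $f\in Y$, $g\in Z$ of norm one*

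$$\Big|\int|f|^p\,d\nu-1\Big|\le\epsilon,\qquad\Big|\int|g|^{p'}d\nu-1\Big|\le\epsilon,\qquad\Big|\int fg\,d\nu-\int fg\,d\mu\Big|\le\epsilon .$$

For arbitrary $N$-dimensional subspaces the logarithmic factors in the classical discretization bounds were removed recently. An order of $N$ points suffices for $p=1$ (Reis and Rothvoss [RR]) and for $1<p<2$ (Dai and Kosov [DK]). For $p>2$ the optimal order is $N^{p/2}$ (Pellegrino and Teixeira [PT]). When $p\ne2$, one of the exponents $p,p'$ exceeds 2, so these bounds do not give Theorem 2. We do not use them.

In Section 4 we turn to the multivariate Haar basis $\mathcal H_p^d=\{H_{\mathbf n,p}\}_{\mathbf n\in\mathbb N^d}$, the tensor product of $d$ univariate Haar bases normalized in $L_p$. For $\mathcal M\subset\mathbb N^d$ let $\mathcal H_p^d[\mathcal M]$ be the corresponding subsequence and $L_p[\mathcal M]$ its closed span.

Our starting point was the study of these subsequences by Kamont and Temlyakov [KaT]. They found a sufficient condition for greediness in terms of the numbers of elements of $\mathcal M$ in the dyadic blocks, and pointed out that it is not necessary. We give a necessary and sufficient condition. Let $R_{\mathbf n}$ be the dyadic box supporting $H_{\mathbf n,p}$, and define

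$$\kappa_m(\mathcal M):=\sup_B\ \frac{\sum_{\mathbf n\in B}|R_{\mathbf n}|}{\big|\bigcup_{\mathbf n\in B}R_{\mathbf n}\big|},$$

where $B\subset\mathcal M$, $1\le\#B\le m$, and all the boxes $R_{\mathbf n}$, $\mathbf n\in B$, have *the same volume*.

**Theorem 3.** *Let $1<p<\infty$, $p\ne2$, and let $\mathcal M\subset\mathbb N^d$ be infinite. Then*

$$\mathbf L_m(\mathcal H_p^d[\mathcal M])\asymp\Delta_m(\mathcal H_p^d[\mathcal M])\asymp\kappa_m(\mathcal M)^{|1/2-1/p|}$$

*with constants depending only on $p$ and $d$. In particular, $\mathcal H_p^d[\mathcal M]$ is greedy if and only if $\sup_m\kappa_m(\mathcal M)<\infty$.*

Thus a subsequence which is greedy for one $p\ne2$ is greedy for all $1<p<\infty$. For the whole basis and $m\ge2$ it is known ([T2], [W]) that $\mathbf L_m(\mathcal H_p^d)\asymp(\log m)^{(d-1)|1/2-1/p|}$. So this is the exact order by which Müller's theorem fails in $d$ variables.

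Müller's theorem is the finite-dimensional form of a theorem of Gamlen and Gaudet [GG] on infinite subsequences of the univariate Haar basis. In contrast with the above, their theorem remains true for every $d$.

**Theorem 4.** *Let $1<p<\infty$, let $\mathcal M\subset\mathbb N^d$ be infinite, and let $\Omega(\mathcal M)$ be the set of points that lie in $R_{\mathbf n}$ for infinitely many $\mathbf n\in\mathcal M$. Then $L_p[\mathcal M]$ is isomorphic to $\ell_p$ if $|\Omega(\mathcal M)|=0$, and to $L_p$ if $|\Omega(\mathcal M)|>0$.*

The letter $C$ stands for positive constants which may change from line to line. We write $a\ll b$ for $a\le Cb$, and $a\asymp b$ for $a\ll b\ll a$. Unless stated otherwise, the constants depend only on $p,K$ in Sections 2 and 3, and only on $p,d$ in Section 4.

## 2. The discretization result

We treat the three integrals of Theorem 2 together by means of the function

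$$\Phi(x,y):=|x|^p+|y|^{p'}+xy .$$

Young's inequality and direct substitution give

$$\Phi(x,y)\ge\frac{|x|^p+|y|^{p'}}r,\qquad\Phi(\lambda^{1/p}x,\lambda^{1/p'}y)=\lambda\Phi(x,y),\quad\lambda\ge0. \tag{2.1}$$

Adding zero summands, we may assume that $Y$ and $Z$ have the same $T$.

We begin with an entropy estimate. Its proof borrows the combination of exponential scaling and random hashing from Andoni's work on frequency moments [A], and it ends with Maurey's empirical method. Here the hashing is nested, with one partition for each summand $Y_t$.

**Lemma 2.1.** *Let $\mu$ be a probability measure on a finite set, and let $Y,Z$ be as in Theorem 2. Let $\mathcal C$ be the set of finite sums*

$$w=\sum_k\Phi(f_k,g_k),\qquad f_k\in Y,\quad g_k\in Z,\qquad\int w\,d\mu\le1 .$$

*Then for $0<\delta\le1$ the set $\{w/(1+w):w\in\mathcal C\}$ has a $\delta$-net in $L_1(\mu)$ with at most $\exp(CN\delta^{-\alpha})$ elements, where $\alpha:=2r+5$.*

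*Proof.* It is enough to construct a $C\delta$-net of this size when $\delta$ is a negative power of 2. Put

$$\delta_t:=4^{-t}\delta,\qquad H_t:=\delta_t^{-2r-2},$$

and let $\mathcal P_t$ be the partition of $[0,1)$ into $H_t$ equal intervals. These partitions are nested.

For a finite family $a=(a_k)$ of real numbers define

$$\mathfrak m(a):=\max(0,\max_ka_k)+\min(0,\min_ka_k),$$

with value 0 on the empty family. We have

$$|\mathfrak m(a)|\le\|a\|_\infty,\qquad|\mathfrak m(a)-\mathfrak m(b)|\le2\|a-b\|_\infty,\qquad\mathfrak m(\lambda a)=\lambda\mathfrak m(a),\quad\lambda\in\mathbb R. \tag{2.2}$$

If at most one $a_k$ is nonzero, then $\mathfrak m(a)=\sum_ka_k$.

Fix $w\in\mathcal C$. By (2.1), $\sum_k(\|f_k\|_p^p+\|g_k\|_{p'}^{p'})\le r$. Let $\gamma_k$, $s_k$ be independent random variables, with $\gamma_k$ exponential of mean one and $s_k$ uniform on $[0,1)$. We call $s_k$ the label of $k$. For numbers $a_k\ge0$,

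$$\max_k(a_k/\gamma_k)\quad\text{has the same distribution as}\quad\Big(\sum_ka_k\Big)\Big/\gamma_1. \tag{2.3}$$

Write $f_k=\sum_tf_{k,t}$ with $f_{k,t}\in Y_t$, and similarly for $g_k$. For $0\le t\le T+1$ set

$$F_{k,t}:=\gamma_k^{-1/p}\sum_{j\ge t}f_{k,j},\qquad F'_{k,t}:=\gamma_k^{-1/p'}\sum_{j\ge t}g_{k,j}.$$

Let $\Theta:=\exp(-1/\Phi)$, with $\Theta(0,0):=0$. This function takes values in $[0,1]$. It is Lipschitz on $\mathbb R^2$, because $|\nabla\Phi|\ll1+\Phi$. Consider the random function

$$\zeta:=\max_k\Theta(F_{k,0},F'_{k,0}).$$

By (2.1) and (2.3), at every point

$$\mathbb E\zeta=\mathbb E\exp(-\gamma_1/w)=\frac w{1+w}. \tag{2.4}$$

We shall approximate $\zeta$ by a random element of a small set which does not depend on $w$.

*Step 1. Construction.* For $0\le t\le T$ and $I\in\mathcal P_t$ define, pointwise,

$$h_t(I):=\mathfrak m\big(F_{k,t}-F_{k,t+1}:\ s_k\in I\big).$$

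The space $Y_t$ is spanned by disjointly supported functions, so the last property in (2.2) gives $h_t(I)\in Y_t$. Thus $h_t$ belongs to the space $Y_t^{\mathcal P_t}$, of dimension at most $\beta^tNH_t$. We equip this space with the norm $\|h\|:=\int\max_I|h(I)|\,d\mu$. By (2.2) and (2.3),

$$\mathbb E\|h_t\|\le\mathbb E\gamma_1^{-1/p}\int\Big(\sum_k|f_{k,t}|^p\Big)^{1/p}d\mu\le C. \tag{2.5}$$

In the ball of radius $1/\delta_t$ of this space fix a $\delta_t^2$-net $\mathcal N_t$ with at most $(3\delta_t^{-3})^{\beta^tNH_t}$ elements. By the choice of $\beta$,

$$\sum_t\log\#\mathcal N_t\ll N\sum_t\beta^t\delta_t^{-2r-3}\ll N\delta^{-2r-3}. \tag{2.6}$$

Let $\hat h_t$ be the first element of $\mathcal N_t$, in a fixed order, which is nearest to $h_t$. Put $V_{T+1}:=0$ and, for $t=T,\dots,0$,

$$V_t(I):=\hat h_t(I)+\mathfrak m\big(V_{t+1}(J):\ J\in\mathcal P_{t+1},\ J\subset I\big),\qquad I\in\mathcal P_t.$$

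The same construction for $Z$ and $F'_{k,t}$ gives $h'_t,\hat h'_t,V'_t$. Define

$$\hat\zeta:=\max_{I\in\mathcal P_0}\Theta\big(V_0(I),V'_0(I)\big).$$

This function is determined by the $\hat h_t$ and $\hat h'_t$. By (2.6) it belongs to a set $\mathcal Q$ of $[0,1]$-valued functions which is independent of $w$ and satisfies $\log\#\mathcal Q\ll N\delta^{-2r-3}$.

*Step 2. The exceptional set.* We use the product measure $\mathbb P\times\mu$. By (2.5), $\|h_t\|>1/\delta_t$ with probability at most $C\delta_t$. Otherwise $\|h_t-\hat h_t\|\le\delta_t^2$. The same holds for $h'_t$. Hence, by Markov's inequality, outside a set of measure $C\delta_t$

$$\max_I|h_t(I)-\hat h_t(I)|\le\delta_t,\qquad\max_I|h'_t(I)-\hat h'_t(I)|\le\delta_t. \tag{2.7}$$

Call an index $k$ *$t$-large* at a point $\omega$ if one of $|F_{k,t}|,|F_{k,t+1}|,|F'_{k,t}|,|F'_{k,t+1}|$ exceeds $\delta_t$ at $\omega$. This event depends only on $\gamma_k$. Let $\pi_t(\omega)$ be the sum of its probabilities over $k$. The inequality $\mathbb P(\gamma_k<x)\le x$ and Definition 1.1 give

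$$\int\pi_t\,d\mu\ll\delta_t^{-r}.$$

By independence, the probability that two different indices which are $t$-large at $\omega$ have labels in the same interval of $\mathcal P_t$ is at most

$$\min\big(1,\pi_t(\omega)^2/H_t\big)\le\pi_t(\omega)H_t^{-1/2}=\pi_t(\omega)\delta_t^{r+1}.$$

The integral of the right side is at most $C\delta_t$.

Summing over $t$, we obtain an exceptional set of measure at most $C\delta$. Outside it, for every $0\le t\le T$, the inequalities (2.7) hold and each $I\in\mathcal P_t$ contains the label of at most one $t$-large index.

*Step 3. The error.* Fix a point of the product space outside the exceptional set. For $I\in\mathcal P_t$ put $W_t(I):=\mathfrak m(F_{k,t}:s_k\in I)$. We claim that

$$\big|W_t(I)-h_t(I)-\mathfrak m\big(W_{t+1}(J):J\in\mathcal P_{t+1},\,J\subset I\big)\big|\le10\delta_t. \tag{2.8}$$

Replace $F_{k,t}$ and $F_{k,t+1}$ by zero for all $k$ that are not $t$-large. By (2.2) the three terms change by at most $2\delta_t$, $4\delta_t$ and $4\delta_t$. After the replacement at most one index $k$ contributes, and the expression becomes $F_{k,t}-(F_{k,t}-F_{k,t+1})-F_{k,t+1}=0$. This proves (2.8).

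By (2.2), (2.7) and (2.8), the numbers $e_t:=\max_I|V_t(I)-W_t(I)|$ satisfy

$$e_{T+1}=0,\qquad e_t\le11\delta_t+2e_{t+1}.$$

Therefore $e_0\le11\sum_t2^t\delta_t\le22\delta$. The same estimate holds for the primed objects.

Consider $\mathbb R^2$ with the maximum norm. If $I\in\mathcal P_0$ contains the label of a $0$-large index $k$, then $(V_0(I),V_0'(I))$ is within $24\delta$ of $(F_{k,0},F'_{k,0})$. Otherwise it is within $24\delta$ of the origin. If $k$ is not $0$-large, then $(F_{k,0},F'_{k,0})$ is within $\delta$ of the origin. Since $\Theta$ is Lipschitz, nonnegative and zero at the origin, we get $|\hat\zeta-\zeta|\le C\delta$.

On the exceptional set $|\hat\zeta-\zeta|\le1$. Thus (2.4) gives

$$\Big\|\mathbb E\hat\zeta-\frac w{1+w}\Big\|_{L_1(\mu)}\le C\delta .$$

The average of $\delta^{-2}$ independent copies of $\hat\zeta$ has variance at most $\delta^2$ at each point. Its expected distance from $\mathbb E\hat\zeta$ in $L_1(\mu)$ is therefore at most $\delta$. So the averages of $\delta^{-2}$ elements of $\mathcal Q$ form the required net. Lemma 2.1 is proved.

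The next lemma removes a fixed proportion of the points. Repeated reduction of the support by partial coloring is a standard scheme in discretization (compare [RR], [PT]). The idea of finding a partial coloring from an extremal problem comes from Rothvoss [Ro] and Eldan and Singh [ES].

**Lemma 2.2.** *Let $\mu,Y,Z$ be as in Theorem 2, let the support of $\mu$ have $M$ points, and let $0<\eta\le1$. There is a constant $C_1=C_1(p,K)$ with the following property. If $M\ge C_1N\eta^{-\alpha}$, then some positive measure $\nu$, carried by at most $39M/40$ of these points, satisfies*

$$\Big|\int\Phi(f,g)\,d\nu-\int\Phi(f,g)\,d\mu\Big|\le\eta\int\Phi(f,g)\,d\mu,\qquad f\in Y,\ g\in Z. \tag{2.9}$$

*Proof.* Multiply the functions of $Y$ by $(M\mu\{\omega\})^{1/p}$ and those of $Z$ by $(M\mu\{\omega\})^{1/p'}$. By (2.1), this reduces the lemma to the case where $\mu$ is the uniform probability measure on $M$ points.

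Let $\mathcal K$ be the convex hull of the functions $\pm\Phi(f,g)$ with $\int\Phi(f,g)\,d\mu\le1$. By (2.1) it is compact, and each $z\in\mathcal K$ has the form

$$z=w_1-w_2,\qquad w_1,w_2\in\mathcal C,\qquad\int(w_1+w_2)\,d\mu\le1.$$

Call a sign vector $\varsigma\in\{-1,1\}^M$ *bad* if some $z\in\mathcal K$ equals $\eta\varsigma$ at all but at most $M/20$ points. We count the bad vectors.

For such $\varsigma$ and $z$ we have $w_1+w_2\le20$ at all but at most $M/20$ points. Hence at $9M/10$ points or more

$$\varsigma\Big(\frac{w_1}{1+w_1}-\frac{w_2}{1+w_2}\Big)=\frac\eta{(1+w_1)(1+w_2)}\ge\frac\eta{121}.$$

Take the net of Lemma 2.1 with $\delta=\eta/2420$, and let $\zeta_1,\zeta_2$ be elements of it which approximate the two fractions. The sum of the two pointwise errors is at least $\eta/121$ at no more than $M/10$ points. Consequently $\varsigma=\operatorname{sign}(\zeta_1-\zeta_2)$ at all but at most $M/5$ points, where $\operatorname{sign}0:=1$.

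By Hoeffding's inequality, at most $2^Me^{-M/6}$ sign vectors differ from a given one in $M/5$ places or fewer. So the number of bad vectors is at most

$$2^M\exp(CN\eta^{-\alpha}-M/6),$$

which is less than $2^M$ if $C_1$ is large enough.

Fix a vector $\varsigma$ that is not bad, and let $z_0\in\mathcal K$ be nearest to $\eta\varsigma$ in $L_1(\mu)$. By the Hahn–Banach theorem there is a function $\xi$ with $|\xi|\le1$ such that

$$\int\xi\,(\eta\varsigma-z)\,d\mu\ge\|\eta\varsigma-z_0\|_{L_1(\mu)},\qquad z\in\mathcal K.$$

Taking $z=z_0$, we see that $|\xi|=1$ wherever $z_0\ne\eta\varsigma$, hence at more than $M/20$ points. The same inequality and the symmetry of $\mathcal K$ give $|\int\xi z\,d\mu|\le\eta$ for all $z\in\mathcal K$.

Changing the sign of $\xi$ if necessary, we have $\xi=-1$ at $M/40$ points or more. The measure $\nu:=(1+\xi)\mu$ has the required support, and it satisfies (2.9) by the homogeneity in (2.1). Lemma 2.2 is proved.

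*Proof of Theorem 2.* Put $C_1:=C_1(p,2K)$, and choose $C_2\ge C_1$ so that

$$\frac{(C_1/C_2)^{1/\alpha}}{1-(39/40)^{1/\alpha}}\le\frac\epsilon{10}.$$

Start with $\mu_0:=\mu$. As long as the support of $\mu_j$ has $M_j>C_2N$ points, apply Lemma 2.2 with $\eta_j:=(C_1N/M_j)^{1/\alpha}$ to obtain $\mu_{j+1}$.

Since $M_{j+1}\le39M_j/40$, the sum of the $\eta_j$ used up to any stage is at most $\epsilon/10$. Hence each measure obtained satisfies (2.9), relative to $\mu$, with $\eta=\epsilon/5$. Taking $f=0$ or $g=0$, we see that $Y$ and $Z$ remain $(N,2K)$-graded. This justifies the next application of the lemma.

The process stops at a measure $\nu$ carried by at most $C_2N$ points. For $f,g$ of norm one, the first two inequalities of Theorem 2 hold with $\epsilon/5$. The third follows from $fg=\Phi(f,g)-|f|^p-|g|^{p'}$ and $\int\Phi(f,g)\,d\mu\le3$. Theorem 2 is proved.

## 3. Proof of Theorem 1

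Let $\Psi\in U(p,K)$. Then $1\le\|\psi_k^*\|_{p'}\le K$, and the system $\Psi':=\{\psi_k^*/\|\psi_k^*\|_{p'}\}$ belongs to $U(p',K)$. The relation between $\Psi$ and $\Psi'$ is symmetric, and $X(\Psi')$ is isomorphic to $X(\Psi)^*$. So we may assume in this section that $p>2$, provided that we prove the theorem for both systems.

By (1.1) and Khintchine's inequality,

$$\Big\|\sum a_k\psi_k\Big\|_p\asymp\Big\|\Big(\sum a_k^2\psi_k^2\Big)^{1/2}\Big\|_p, \tag{3.1}$$

and similarly for $\{\psi_k^*\}$ in $L_{p'}$. Consequently

$$\|a\|_{\ell_p}\ll\Big\|\sum a_k\psi_k\Big\|_p\ll\|a\|_{\ell_2},\qquad\Big\|\sum b_k\psi_k^*\Big\|_{p'}\ll\|b\|_{\ell_{p'}}. \tag{3.2}$$

Denote

$$D_m(\Psi):=\sup_{1\le\#A\le m}(\#A)^{-1/p}\Big\|\sum_{k\in A}\psi_k\Big\|_p.$$

The first lemma collects the parts of the proof that use standard arguments.

**Lemma 3.1.** *Let $p>2$, $\Psi\in U(p,K)$, and suppose that $X(\Psi)$ is not isomorphic to a Hilbert space. Then*

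$$\mathbf L_m(\Psi)\asymp\mathbf L_m(\Psi')\asymp D_m(\Psi)\ll\Delta_m(\Psi)\asymp\Delta_m(\Psi').$$

*Proof.* If $\inf_k\|\psi_k\|_2>0$, then (3.1) and (3.2) show that $\Psi$ is equivalent to the unit vector basis of $\ell_2$. This is excluded, so a subsequence of $\Psi$ tends to zero in measure. A further subsequence is an arbitrarily small perturbation of a disjointly supported sequence (see [KP]).

Thus for each $n$ there is a set $A$ with $\#A=n$ and $\|\sum_A\psi_k\|_p\le2n^{1/p}$. For every finite $A$ we have

$$\#A\le\Big\|\sum_A\psi_k\Big\|_p\Big\|\sum_A\psi_k^*\Big\|_{p'}. \tag{3.3}$$

Together with (3.2), this shows that $\varphi^i(n)\asymp n^{1/p}$ for $\Psi$, and $\varphi^s(n)\asymp n^{1/p'}$ for $\Psi'$. By (1.2),

$$\mathbf L_m(\Psi)\asymp D_m(\Psi),\qquad\mathbf L_m(\Psi')\asymp D'_m:=\sup_{1\le\#A\le m}\frac{(\#A)^{1/p'}}{\|\sum_A\psi_k^*\|_{p'}}.$$

By (3.3), $D'_m\le D_m(\Psi)$. Conversely, let $\#A=n\le m$ and $\|g\|_{p'}=1$. Arrange the numbers $|\langle\psi_k,g\rangle|$, $k\in A$, as $b_1\ge\dots\ge b_n$. The dual form of (1.1) gives $b_j\le KD'_mj^{-1/p'}$. Summing over $j$ and taking the supremum over $g$, we get $\|\sum_A\psi_k\|_p\le pKD'_mn^{1/p}$. So $D'_m\asymp D_m(\Psi)$.

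The span of $\{\psi_k^*\}_{k\in A}$ is $K$-isomorphic to $X_A^*$. Hence $\Delta_m(\Psi)\asymp\Delta_m(\Psi')$.

Finally, let $\#A=n\le m$, and let $T:X_A\to\ell_p^n$ satisfy $\|f\|_p\le\|Tf\|\le\Delta\|f\|_p$. Write $T\psi_k=(t_{jk})_{j=1}^n$. By (3.2), $(\sum_kt_{jk}^2)^{1/2}\ll\Delta$ for every $j$. With independent random signs $\varepsilon_k$ we obtain

$$\Big\|\sum_A\psi_k\Big\|_p^p\ll\mathbb E\Big\|\sum_A\varepsilon_kT\psi_k\Big\|^p\ll\sum_{j=1}^n\Big(\sum_kt_{jk}^2\Big)^{p/2}\ll n\Delta^p.$$

Therefore $D_m(\Psi)\ll\Delta_m(\Psi)$. Lemma 3.1 is proved.

It remains to show that $\Delta_m(\Psi)\ll D_m(\Psi)$. We shall modify the functions $\psi_k$ several times, so we isolate the property that is preserved. For families of functions $u=\{u_k\}$ and numbers $a=\{a_k\}$ write $S_u(a):=(\sum_ka_k^2u_k^2)^{1/2}$.

**Definition 3.1.** *Let $A$ be a finite set, and let $E$ be $\mathbb R^A$ with a norm $\|\cdot\|$ for which the unit vectors form a normalized 1-unconditional basis. Let $\|\cdot\|_*$ be the dual norm. We write $E\in\mathcal R(K)$ if on some probability space there are nonnegative functions $u_k,v_k$, $k\in A$, such that*

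$$\int u_kv_k=1,\qquad\|S_u(a)\|_p\le K\|a\|,\qquad\|S_v(b)\|_{p'}\le K\|b\|_*\qquad(a,b\in\mathbb R^A). \tag{3.4}$$

**Proposition 3.1.** *Let $p>2$, $E\in\mathcal R(K)$, $N:=\#A$ and $D\ge1$. Suppose that $\|\mathbf 1_B\|\le D(\#B)^{1/p}$ for all $B\subset A$. Then*

$$d_{BM}(E,\ell_p^N)\le C(p,K)D.$$

*Proof. Step 1. Reduction to $D=1$.* By (3.4), $\|u_k\|_p\le K$ and $\|v_k\|_{p'}\le K$, whence $\|u_k\|_p\ge1/K$. Since $p>2$, it follows that $\|a\|_{\ell_p}\le K\|S_u(a)\|_p\le K^2\|a\|$. The new norm

$$\|a\|_0:=\max\big(\|a\|_{\ell_p},\ \|a\|/D\big)$$

therefore satisfies

$$\|a\|/D\le\|a\|_0\le K^2\|a\|,\qquad\|\mathbf 1_B\|_0=(\#B)^{1/p}.$$

It suffices to show that $(\mathbb R^A,\|\cdot\|_0)\in\mathcal R(C)$ with $C$ independent of $D$.

We adapt the construction of Rosenthal [R]. Define $\theta\in(0,1]$ by $\theta^{1/2-1/p}=1/D$. On a new factor of the probability space take independent $\{0,1\}$-valued variables $\xi_k$ of mean $\theta$, and put

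$$\tilde u_k:=\theta^{-1/p}\xi_ku_k,\qquad\tilde v_k:=\theta^{-1/p'}\xi_kv_k.$$

Then $\int\tilde u_k\tilde v_k=1$. For independent $\eta_k\ge0$ and $q\ge1$, Rosenthal's inequality [R] states that

$$\mathbb E\Big(\sum\eta_k\Big)^q\le C(q)\Big(\Big(\sum\mathbb E\eta_k\Big)^q+\sum\mathbb E\eta_k^q\Big).$$

Applying it in the variables $\xi_k$ with $q=p/2$, we get

$$\|S_{\tilde u}(a)\|_p^p\ll D^{-p}\|S_u(a)\|_p^p+\sum|a_k|^p\|u_k\|_p^p\ll\|a\|_0^p.$$

Since $p'<2$, we also have the two estimates

$$\|S_{\tilde v}(b)\|_{p'}\le K\|b\|_{\ell_{p'}},\qquad\|S_{\tilde v}(b)\|_{p'}\le\theta^{1/2-1/p'}\|S_v(b)\|_{p'}\le KD\|b\|_*.$$

The second one uses Jensen's inequality in the $\xi_k$. The norm dual to $\|\cdot\|_0$ equals $\min\{\|b'\|_{\ell_{p'}}+D\|b''\|_*:b=b'+b''\}$. So the triangle inequality gives the last condition in (3.4). From now on $D=1$.

*Step 2. A graded model of $E$.* Let $B\subset A$ be nonempty and $U:=S_u(\mathbf 1_B)$, so that $\int U^p\le K^p\#B$. Choose $\rho$ with $K^2\rho^{1-2/p}=1/2$. On the set $\{u_k\le\rho U\}$ we have $u_k^p\le(\rho U)^{p-2}u_k^2$. Hölder's inequality gives

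$$\sum_{k\in B}\int_{\{u_k\le\rho U\}}u_kv_k\le\Big(\rho^{p-2}\int U^p\Big)^{1/p}K(\#B)^{1/p'}\le\frac{\#B}2.$$

At each point at most $\rho^{-2}$ indices $k\in B$ satisfy $u_k>\rho U$. Hence

$$\int\max_{k\in B}u_kv_k\ge2c\,\#B,\qquad c:=\rho^2/4.$$

Partition the probability space into sets $Q_k$, $k\in B$, so that $u_kv_k$ attains this maximum on $Q_k$. Each integral $\int_{Q_k}u_kv_k$ is at most 1, so at least $c\,\#B$ of them are not less than $c$.

Choose an integer $l$ with $(1-c)^l\le\beta$. Remove from $B$ the indices just found and repeat the argument on the rest, $l$ times in all or until no index remains. The removed indices form a set $B'$ with $\#(B\setminus B')\le\beta\#B$.

Multiply the probability space, once and for all, by the uniform space $\{1,\dots,l\}$. If $k$ was removed in round $j$, replace $Q_k$ by $Q_k\times\{j\}$. Now the sets $Q_k$, $k\in B'$, are pairwise disjoint, and $\int_{Q_k}u_kv_k\ge c/l$.

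Define $B_0:=A$, $A_t:=B_t'$ and $B_{t+1}:=B_t\setminus A_t$, until $A$ is exhausted. For larger $t$ let these sets be empty. Then

$$\#A_{t+j}\le\#B_{t+j}\le\beta^j\#B_t. \tag{3.5}$$

Each $k\in A$ has received a set $Q_k$, and these sets are disjoint within each $A_t$. Choose simple functions

$$0\le u'_k\le u_k\mathbf 1_{Q_k},\qquad0\le v'_k\le v_k\mathbf 1_{Q_k},\qquad\int u'_kv'_k\ge\frac c{2l}.$$

With independent random signs $\varepsilon_k$ on one more factor, put

$$x_k:=\varepsilon_ku'_k,\qquad y_k:=\varepsilon_kv'_k\Big/\int u'_kv'_k.$$

These functions take finitely many values, so we regard them as functions on a finite probability space with measure $\mu$. They are biorthogonal, and

$$\Big\|\sum a_kx_k\Big\|_{L_p(\mu)}\asymp\|a\|,\qquad\Big\|\sum b_ky_k\Big\|_{L_{p'}(\mu)}\asymp\|b\|_*. \tag{3.6}$$

Indeed, the upper estimates follow from Khintchine's inequality and (3.4). Each lower estimate follows from the other upper estimate by biorthogonality.

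Below all direct sums carry the $\ell_p$-norm, and $F\sim F'$ means $d_{BM}(F,F')\le C(p,K)$. Let $E_t\subset E$ be the space of vectors supported on $B_t$. The functions $x_k$, $k\in A_t$, have disjoint supports. Therefore, uniformly in $t$,

$$E_t\sim\ell_p^{\#A_t}\oplus E_{t+1}. \tag{3.7}$$

*Step 3. Factorization.* Let $B_t\neq\emptyset$. By (3.5) and (3.6), the spans of $\{x_k\}_{k\in B_t}$ and $\{y_k\}_{k\in B_t}$ are $(\#B_t,C)$-graded. Let $\nu$ be the measure given by Theorem 2. Define $J:E_t\to L_p(\nu)$ and $P:L_p(\nu)\to E_t$ by

$$Ja:=\sum_{k\in B_t}a_kx_k,\qquad Ph:=\Big(\int hy_k\,d\nu\Big)_{k\in B_t}.$$

The first two inequalities of Theorem 2 and (3.6) give $\|J\|,\|P\|\le C$. The third gives

$$|\langle PJa-a,b\rangle|\le C\epsilon\|a\|\|b\|_*$$

for $a,b$ supported on $B_t$. Fix $\epsilon=\epsilon(p,K)$ so that $C\epsilon\le1/2$. Then $\|(PJ)^{-1}\|\le2$. Thus the identity of $E_t$ factors through a space $\ell_p^n$ with $n\le C_0\#B_t$, by operators of norm at most $C$. Here $C_0=C_0(p,K)$.

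*Step 4. Decomposition.* We use a finite-dimensional form of Pełczyński's decomposition method, which goes back to [BDGJN]. Choose an integer $s=s(p,K)\ge1$ with $C_0\beta^{s+1}/(1-\beta)\le1/2$, and put

$$W:=\bigoplus_{t>s}E_t,\qquad M:=N-\#B_s\ge N/2.$$

Taking the direct sum of the isomorphisms (3.7) over all $t\ge s$, we obtain

$$E_s\oplus W=\bigoplus_{t\ge s}E_t\sim\ell_p^{\#B_s}\oplus W. \tag{3.8}$$

By (3.5), $\sum_{t>s}C_0\#B_t\le N/2\le M$. The direct sum of the factorizations from Step 3 is therefore a factorization of the identity of $W$ through $\ell_p^M$, with norms at most $C$. Hence $\ell_p^M\sim W'\oplus W$ for some space $W'$.

Finally, $s$ applications of (3.7) give $E\sim\ell_p^M\oplus E_s$. Combining this with (3.8), we get

$$E\sim W'\oplus W\oplus E_s\sim W'\oplus W\oplus\ell_p^{\#B_s}\sim\ell_p^M\oplus\ell_p^{\#B_s}=\ell_p^N.$$

Proposition 3.1 is proved.

We now finish the proof of Theorem 1. Let $1\le\#A\le m$. Put

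$$u_k:=|\psi_k|,\qquad v_k:=|\psi_k^*|\Big/\int|\psi_k\psi_k^*|,$$

and let $E$ be $\mathbb R^A$ with the norm $\|a\|:=\|S_u(a)\|_p$. By (3.1), $E\sim X_A$. Since $v_k\le|\psi_k^*|$, we obtain from (1.1), (3.1) and its analog for $\{\psi_k^*\}$ that

$$\|S_v(b)\|_{p'}\ll\Big\|\sum_Ab_k\psi_k^*\Big\|_{p'}=\sup_{\|f\|_p\le1}\sum_Ab_k\langle f,\psi_k^*\rangle\ll\|b\|_*.$$

Thus $E\in\mathcal R(C)$, and Proposition 3.1 applies with $D=CD_m(\Psi)$. It gives $\Delta_m(\Psi)\ll D_m(\Psi)$. Together with Lemma 3.1, this proves Theorem 1.

## 4. Subsequences of the multivariate Haar basis

By the Littlewood–Paley inequalities, for $f=\sum c_{\mathbf n}H_{\mathbf n,p}$ we have

$$\|f\|_p\asymp\|S(f)\|_p,\qquad S(f)^2:=\sum c_{\mathbf n}^2|R_{\mathbf n}|^{-2/p}\mathbf 1_{R_{\mathbf n}}. \tag{4.1}$$

For every infinite $\mathcal M$ the system $\mathcal H_p^d[\mathcal M]$ belongs to $U(p,K)$ with $K=K(p,d)$, and its dual system is $\mathcal H_{p'}^d[\mathcal M]$.

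We shall use two results of Jessen, Marcinkiewicz and Zygmund [JMZ]. Let $1<s<\infty$. The strong maximal operator $g\mapsto g^*$, taken over boxes with sides parallel to the axes, is bounded on $L_s$. Moreover, for $g\in L_s$ and almost every $x$, the averages of $g$ over such boxes containing $x$ tend to $g(x)$ as their diameters tend to zero.

*Proof of Theorem 3.* Let $p>2$ and $q:=p/2$. The functions $H_{\mathbf n,p}$ tend to zero in measure. Hence $L_p[\mathcal M]$ contains a copy of $\ell_p$ and is not isomorphic to a Hilbert space. By Theorem 1 and Lemma 3.1, the assertion for both $p$ and $p'$ will follow from

$$D_m(\mathcal H_p^d[\mathcal M])^p\asymp\kappa^{q-1},\qquad\kappa:=\kappa_m(\mathcal M). \tag{4.2}$$

We begin with the lower estimate. Let the boxes $R_{\mathbf n}$, $\mathbf n\in B$, have common volume $v$ and union $Q$. By (4.1) and Hölder's inequality,

$$\Big\|\sum_BH_{\mathbf n,p}\Big\|_p^p\asymp\frac1v\int\Big(\sum_B\mathbf 1_{R_{\mathbf n}}\Big)^q\ge\#B\,\Big(\frac{v\,\#B}{|Q|}\Big)^{q-1}.$$

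Dividing by $\#B$ and taking the supremum gives the lower estimate in (4.2).

We proceed to the upper estimate. Let $A\subset\mathcal M$, $\#A\le m$. Let $A_j$ be the set of $\mathbf n\in A$ with $|R_{\mathbf n}|=2^{-j}$, and put

$$m_j:=\#A_j,\qquad N_j:=\sum_{\mathbf n\in A_j}\mathbf 1_{R_{\mathbf n}}.$$

We estimate $\|N_j\|_p$ by duality with the maximal operator, in the spirit of [CF]. Take $g\ge0$ with $\|g\|_{p'}=1$, and let $g_{\mathbf n}$ be its average over $R_{\mathbf n}$. The boxes with $g_{\mathbf n}>\lambda$ lie in the set $\{g^*>\lambda\}$, of measure at most $C\lambda^{-p'}$. By the definition of $\kappa$,

$$\int N_jg=\int_0^\infty\sum_{\mathbf n\in A_j:\ g_{\mathbf n}>\lambda}|R_{\mathbf n}|\,d\lambda\le\int_0^\infty\min\big(2^{-j}m_j,\ C\kappa\lambda^{-p'}\big)\,d\lambda\ll\kappa^{1/p'}(2^{-j}m_j)^{1/p}.$$

Hence the functions $h_j:=2^{j/q}N_j$ satisfy

$$\|h_j\|_1=2^{-j(1-1/q)}m_j,\qquad\|h_j\|_p\ll\kappa^{1/p'}2^{j/p}m_j^{1/p}.$$

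Let $h:=\sum_jh_j$ and $\lambda_i:=\kappa2^{i/q}$, $i\in\mathbb Z$. Split the sum at $j=i$ and apply Markov's inequality to each part. Using Hölder's inequality for the second part, we get

$$\begin{aligned}\lambda_i^q\,|\{h>2\lambda_i\}|&\le\lambda_i^{q-1}\sum_{j>i}\|h_j\|_1+\lambda_i^{-q}\Big(\sum_{j\le i}\|h_j\|_p\Big)^p\\&\ll\kappa^{q-1}\Big(\sum_{j>i}2^{-(j-i)(1-1/q)}m_j+\sum_{j\le i}2^{-(i-j)/p}m_j\Big).\end{aligned}$$

Summation over $i$ gives $\int h^q\ll\kappa^{q-1}\#A$. By (4.1), $\|\sum_AH_{\mathbf n,p}\|_p^p\asymp\int h^q$. This proves (4.2) and Theorem 3.

For Theorem 4 we need two known results.

**Theorem 4.1** (Johnson and Odell [JO]). *Let $2<p<\infty$. An infinite-dimensional complemented subspace of $L_p$ which contains no isomorphic copy of $\ell_2$ is isomorphic to $\ell_p$.*

**Theorem 4.2** (see [JMST, Section 9]). *Let $1<p<\infty$. Every subspace of $L_p$ isomorphic to $L_p$ contains a subspace which is isomorphic to $L_p$ and complemented in $L_p$.*

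By Pełczyński's decomposition method, Theorem 4.2 implies that a complemented subspace of $L_p$ which contains a copy of $L_p$ is isomorphic to $L_p$.

*Proof of Theorem 4.* The case $p=2$ is trivial, and by duality we may assume that $p>2$. Put $q:=p/2$ and $\Omega:=\Omega(\mathcal M)$.

First let $|\Omega|=0$. Denote by $\Omega_j$ the union of the boxes $R_{\mathbf n}$, $\mathbf n\in\mathcal M$, of volume at most $2^{-j}$. These sets decrease to $\Omega$, so $|\Omega_j|\to0$. All but finitely many functions of $\mathcal H_p^d[\mathcal M]$ vanish outside $\Omega_j$. It follows that every normalized weakly null sequence in $L_p[\mathcal M]$ tends to zero in measure. Such a sequence has a subsequence equivalent to the unit vector basis of $\ell_p$ (see [KP]). Thus $L_p[\mathcal M]$ contains no copy of $\ell_2$, and Theorem 4.1 applies.

Now let $|\Omega|>0$. It suffices to embed $L_p$ in $L_p[\mathcal M]$, and we do this by induction on $d$. Put $\mathcal M_{i,n}:=\{\mathbf n\in\mathcal M:n_i=n\}$. Suppose that $|\Omega(\mathcal M_{i,n})|>0$ for some $i,n$. This is possible only for $d\ge2$. Deleting the common $i$-th factor then identifies $L_p[\mathcal M_{i,n}]$ with a space in $d-1$ variables to which the induction hypothesis applies.

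We may therefore assume that all the sets $\Omega(\mathcal M_{i,n})$ are null. Then almost every $x\in\Omega$ lies in a sequence of boxes $R_{\mathbf n}$, $\mathbf n\in\mathcal M$, whose diameters tend to zero.

Let $A\subset\mathcal M$ be finite. Suppose that $g\in L_{q'}$ satisfies $\int_{R_{\mathbf n}}g\le0$ for all $\mathbf n\in\mathcal M\setminus A$. By the differentiation theorem of [JMZ], $g\le0$ almost everywhere on $\Omega$. The Hahn–Banach theorem now shows that the closed convex cone in $L_q$ generated by $\{\mathbf 1_{R_{\mathbf n}}:\mathbf n\in\mathcal M\setminus A\}$ contains every nonnegative function in $L_q$ supported on $\Omega$.

Take a normalized unconditional basis $\{\phi_j\}_{j\ge1}$ of the space $L_p(\Omega)$, which is isometric to $L_p$. By the preceding paragraph, we can choose successively polynomials $b_j\in L_p[\mathcal M]$, built from pairwise disjoint sets of Haar functions, such that

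$$\|S(b_j)^2-\phi_j^2\|_q\le2^{-j-1}.$$

For every finite sequence $\{c_j\}$ we then have

$$\Big\|S\Big(\sum c_jb_j\Big)^2-\sum c_j^2\phi_j^2\Big\|_q\le\frac12\max_jc_j^2\le\frac12\Big\|\sum c_j^2\phi_j^2\Big\|_q.$$

By (4.1), and by (3.1) applied to $\{\phi_j\}$, the sequences $\{b_j\}$ and $\{\phi_j\}$ are equivalent. Hence $L_p[\mathcal M]$ contains a copy of $L_p$. Theorem 4 is proved.
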